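# Between Coresets and Sketches: Accurate Covariance Compression with $d^2/s$ Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix $A^TA$ of an $n\times d$ matrix can be preserved exactly by a coreset of $d(d+1)/2$ scaled input rows. It can also be preserved by a sketch of $d$ rows, each a linear combination of $d$ input rows. We ask how many rows are needed when each may combine at most $s$ input rows.

We prove that the answer is $\Theta(d^2/s)$ for every $1\le s\le d$, with no logarithmic factors. Such a sketch can be computed in $O(nd^2)+\mathrm{poly}(d)$ expected time. It replaces the input of any least-mean-squares solver without error.

We also determine the optimal size for every spectral error $\varepsilon\le 1/2$, up to a constant factor, whenever $s\ge d^{\Omega(1)}$. For every $s$, combining rows gains at most a constant factor over coresets as long as $\varepsilon^2\ge (s/d)\ln(ed/s)$. Once $\varepsilon\le s/d$, approximation gains at most a constant factor over exactness.

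## 1 Introduction and Motivation

Linear, Ridge and Lasso regression, Elastic-Net and SVD depend on their input only through a covariance matrix. A matrix $S$ with $S^TS=A^TA$ can therefore replace $A$ in all of them. Maalouf, Jubran and Feldman [1] use this fact to speed up least-mean-squares (LMS) solvers, and they contrast two ways of choosing $S$.

In a *coreset*, every row of $S$ is a scaled row of $A$. It inherits the sparsity of one record and can be traced back to it, but about $d^2/2$ rows are needed. In a *sketch*, the rows are arbitrary linear combinations. Then $d$ rows suffice, but both properties are lost.

Both summaries have the form $S=WA$, and they differ in the number $s$ of nonzeros in a row of $W$. Coresets have $s=1$. Every sketch can be written with $s=d$, by expanding its rows in a basis of input rows. This paper studies the values in between.

### 1.1 Related work

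**Accurate coresets.** The bound $d(d+1)/2$ follows from Carathéodory's theorem. The construction in [1] computes such a coreset quickly, using sketches of clusters as an intermediate step. Litterer and Lyons [2] gave an earlier clustering scheme for cubature. Keeping the sketches of the clusters does not reduce the size, because a cluster of $s\le d$ rows typically has rank $s$. We know of no earlier exact bound better than $O(d^2)$, even for $s=d/2$.

**Approximate coresets.** Batson, Spielman and Srivastava [3] achieve error $\varepsilon$ with $O(d/\varepsilon^2)$ scaled rows. This is optimal for coresets until the size reaches order $d^2$; see, e.g., [4]. The best bound that we know of for intermediate $s$ is thus $O(\min\{d/\varepsilon^2,d^2\})$.

**Sparse oblivious sketches.** CountSketch and its successors [5, 6, 7] choose a sparse $W$ without looking at $A$. They restrict the columns of $W$, use order $d/\varepsilon^2$ rows or more, and are not exact. Our $W$ depends on the data.

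**Factor width.** A matrix has factor width at most $k$ if it is a sum of matrices $xx^T$ with $k$-sparse $x$ [8]. Johnston, Moein and Plosker [9] study the number of terms in such sums, and the dual cone is studied in [10]. There, sparsity refers to the standard basis. Here it refers to the input rows, which may be arbitrary and redundant.

### 1.2 Our contribution

Our question is: *how small can an accurate sketch be if each of its rows combines at most $s$ input rows?* We give:

(i) a construction with $O(d^2/s)$ rows, and a lower bound of $d(d+1)/(2s)$; see Theorem 6. For example, $s=\sqrt d$ reduces the size from order $d^2$ to order $d^{3/2}$.

(ii) upper and lower bounds for every error $0<\varepsilon\le1/2$, which match when $s\ge d^{\Omega(1)}$; see Theorem 11.

(iii) applications to LMS solvers, PCA and factor width; see Section 5.

### 1.3 Approach: tilt, halve, absorb

A sketch of $r$ rows has $rs$ free coefficients and must satisfy $d(d+1)/2$ quadratic equations. We show that a constant-factor surplus of coefficients always allows a real solution. Change coordinates so that the target is close to the identity $I$.

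**Step I (Tilt):** Represent approximately any matrix within distance $\beta$ of $I$, using $O(d/\beta^2)$ rows. Plain sampling suggests $\beta^2\approx s/d$. Sampling from a Riesz product makes $\beta^2$ larger by a factor of $\log\min\{s,d/s\}$.

**Step II (Halve):** Use Step I to pay for half of the remaining target together with all of the current error. Each repetition halves the error.

**Step III (Absorb):** After $O(\log\min\{s,d/s\})$ repetitions, remove the error exactly using rows that were reserved in advance. The logarithm lost here cancels the one gained in Step I.

Several ideas are borrowed. Riesz products are classical in harmonic analysis, and sparsifying a vector by sampling is Maurey's method [11]. Step II resembles Gross's golfing scheme [12]. Step III follows the absorbing method of combinatorics [13]. It uses block factor-width-two decompositions [14] for large $s$, and sparsification by partial coloring, as in [15], for small $s$.

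**Paper organization.** Section 2 gives notation and known tools. Section 3 treats accurate sketches, and Section 4 treats approximate ones. Section 5 gives applications, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Hidden constants are absolute. Running times assume exact real arithmetic, including elementary functions, eigendecompositions and sampling from finite distributions. For integers $1\le s\le d$, put
$$D=\frac{d(d+1)}2,\qquad t=\frac ds,\qquad \lambda=\ln\big(e\min\{s,t\}\big),\qquad \lambda'=\ln(et).$$

**Definition 1 ($(s,\varepsilon)$-sketch).** An $(s,\varepsilon)$-sketch of $A\in\mathbb R^{n\times d}$ is a matrix $S=WA$ such that every row of $W$ has at most $s$ nonzeros and
$$(1-\varepsilon)A^TA\preceq S^TS\preceq(1+\varepsilon)A^TA.$$
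We denote by $r(d,s,\varepsilon)$ the least $r$ such that every matrix with $d$ columns has an $(s,\varepsilon)$-sketch of at most $r$ rows.

We use three known results. In each, the output can be computed in polynomial time.

**Theorem 2 (Carathéodory; [1]).** A nonnegative combination of vectors in a $k$-dimensional space is a nonnegative combination of at most $k$ of them. In particular, every $A$ has a $(1,0)$-sketch of at most $D$ rows. It can be computed in $O(nd^2)+\mathrm{poly}(d)$ time.

**Theorem 3 ([3]).** For $x_1,\dots,x_N\in\mathbb R^d$ and $0<\varepsilon<1$ there are weights $w_i\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, such that
$$(1-\varepsilon)\sum x_ix_i^T\preceq\sum w_ix_ix_i^T\preceq(1+\varepsilon)\sum x_ix_i^T.$$

**Theorem 4 (Partial coloring [16, 17]).** Let $k\ge16$, $v_1,\dots,v_N\in\mathbb R^k$, and $\nu_1,\dots,\nu_N\ge0$ with $\sum_i e^{-\nu_i^2/16}\le k/64$. There is $\chi\in[-1,1]^k$, with at least $k/2$ coordinates in $\{-1,1\}$, such that $|\langle v_i,\chi\rangle|\le11\nu_i\|v_i\|$ for all $i$.

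This is Theorem 1 of [17], applied to the vectors $\pm v_i/\|v_i\|$.

**Definition 5 (Frames and $s$-sums).** A *frame* consists of $N\le d^2$ unit vectors $u_i\in\mathbb R^d$ and probabilities $p_i>0$ with $\sum_ip_iu_iu_i^T=I/d$. An *$s$-atom* is a matrix $xx^T$, where $x$ lies in the span of at most $s$ frame vectors. An *$s$-sum of length $r$* is a sum of at most $r$ such atoms.

Computing an $s$-sum means computing the coefficients of its vectors $x$. We let $\mu$ be the law of $\pm u_i$, where $i$ has probability $p_i$ and the sign is uniform. The symbols $\mathbb E_u,\mathbb E_{u'},\mathbb E_v$ denote expectations over independent draws from $\mu$. Thus, for every $x$,
$$\mathbb E_u\langle u,x\rangle^2=\|x\|^2/d.\tag{1}$$

The *main range* is $32\le s\le d/16$. In this range we put
$$J=\lfloor\log_{16}\min\{s/2,t\}\rfloor\ge1,\qquad m=\lfloor s/2\rfloor,\qquad \beta=\frac1{20}\sqrt{\frac{mJ}d}.$$
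Then $J=\Theta(\lambda)$, $\beta<1/100$, and
$$d/\beta^2=\Theta\big(d^2/(sJ)\big).\tag{2}$$

## 3 Accurate Sketches

The following is our main result.

**Theorem 6 (Accurate sketches).** Let $1\le s\le d$. Every $A\in\mathbb R^{n\times d}$ has an $(s,0)$-sketch $S=WA$ of $O(d^2/s)$ rows, in which $W$ has only $O(d^2/(s\lambda))$ nonzero columns. It can be computed in $O(nd^2)+\mathrm{poly}(d)$ expected time. Conversely, $r(d,s,0)\ge D/s$.

*Proof.* See Appendix C. ∎

> **Algorithm 1:** ACCURATE-SKETCH$(A,s)$, for $A$ of rank $d$ and $s$ in the main range
>
> 1. $A_0:=$ a coreset of at most $D$ rows with $A_0^TA_0=A^TA$ (Theorem 2).
> 2. $A_1:=$ a coreset of $A_0$ with error $\beta/32$ (Theorem 3).
> 3. $\Sigma:=A_1^TA_1$. Form a frame from the nonzero rows $a_i^T$ of $A_1\Sigma^{-1/2}$, with $u_i=a_i/\|a_i\|$ and $p_i=\|a_i\|^2/d$.
> 4. $Y:=\Sigma^{-1/2}A^TA\,\Sigma^{-1/2}$.
> 5. Write $Y=\sum_jx_jx_j^T$ as an $s$-sum of length $O(d^2/s)$ (Theorem 10).
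> 6. **return** the matrix whose rows are $x_j^T\Sigma^{1/2}$.

The rest of this section implements Line 5. We fix a frame and assume that $s$ is in the main range. Every object in Lemmas 7–9 and Theorem 10 can be computed in expected polynomial time.

### 3.1 Tilting and halving

**Lemma 7 (Tilting).** For every symmetric $Z$ with $\|Z\|\le1$, there is an $s$-sum $X$ of length $O(d/\beta^2)$ with $\|X-(I+\beta Z)\|\le\beta/2$.

**Lemma 8 (Halving).** Let $\rho>0$, and let $Y$ be symmetric with $\|Y-\rho I\|\le\rho\beta/2$. For every integer $h\ge1$, there is an $s$-sum $Y'$ of length $O(hd/\beta^2)$ with $\|Y-Y'\|\le2^{-h}\rho\beta$.

*Proof.* Both lemmas are proved in Appendix A. ∎

### 3.2 Absorbing

By (2), we can afford $h=O(J)$ rounds. When $s^4>d$, they reduce the error by any fixed power of $t$, and a block decomposition removes what remains. When $s^4\le d$, they reduce it only by a power of $s$, and we need the following lemma.

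**Lemma 9 (Absorber).** Suppose that $s^4\le d$. There is a matrix $H$ such that:

(a) $I/2-H$ is a $1$-sum;

(b) for every $2$-sum $R$ of any length with $\operatorname{tr}R\le2ds^{-10}$, the matrix $H+R$ is an $s$-sum of length $O(d^2/s)$.

**Theorem 10.** Every symmetric $Y$ with $\|Y-I\|\le\beta/16$ is an $s$-sum of length $O(d^2/s)$.

*Proof.* Lemma 9 and Theorem 10 are proved in Appendix B. ∎

## 4 Approximate Sketches

We now allow an error $\varepsilon>0$. For $x\ge1$, define
$$\Psi(x)=\min\left\{\frac{d^2}{sx}\ln\Big(1+\frac{sx}{d\varepsilon^2}\Big),\ \frac{d^2}s\right\}.$$

**Theorem 11 (Size, sparsity and error).** There are absolute constants $c,C>0$ such that, for all $1\le s\le d$ and $0<\varepsilon\le1/2$,
$$c\,\Psi(\lambda')\le r(d,s,\varepsilon)\le C\,\Psi(\lambda).$$

*Proof.* See Appendix D. ∎

**Reading the bounds.** We have $\Psi(\lambda)\le(\lambda'/\lambda)\Psi(\lambda')$. The ratio $\lambda'/\lambda$ equals $1$ when $s\ge\sqrt d$, and is at most $1/\delta$ when $s\ge d^\delta$. In these cases the bounds match for every $\varepsilon$.

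For every $s$, they match at both ends. The size is $\Theta(d/\varepsilon^2)$ when $\varepsilon^2\ge s\lambda'/d$, as it is for coresets. It is $\Theta(d^2/s)$ when $\varepsilon\le s/d$, as it is for accurate sketches.

## 5 From Sketches to LMS Solvers, PCA and Factor Width

**Observation 12 (LMS and PCA).** Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $1\le s\le d$. There is a matrix $W$ of $O(d^2/s)$ rows, each with at most $s$ nonzeros, such that for all $x,\ell\in\mathbb R^d$ and all matrices $V$ with $d$ rows,
$$\|Ax-b\|=\|WAx-Wb\|,\qquad \|(A-\mathbf 1\ell^T)V\|_F=\|(WA-W\mathbf 1\ell^T)V\|_F.$$

*Proof.* Apply Theorem 6 to $(A\mid b\mid\mathbf 1)$. Both left-hand sides depend only on the covariance of this matrix. ∎

The first identity preserves every objective $f(\|Ax-b\|)+g(x)$. Cross-validation is supported by sketching each fold, as in [1]. The second identity preserves the sum of squared distances to every affine subspace. If the rows of $A$ are $z$-sparse, then those of $WA$ are $sz$-sparse. The total of $O(zd^2)$ nonzeros matches the bound for the Carathéodory coreset.

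**Observation 13 (Factor width).**

(a) A $d\times d$ matrix of factor width $z\le k\le d$ is a sum of $O(zd^2/k)$ matrices $xx^T$ with $k$-sparse $x$.

(b) Let $s$ be in the main range. If all $s\times s$ principal submatrices of a symmetric $d\times d$ matrix $X$ are positive semidefinite, then $\|X\|_*\le O\big(\sqrt{d/(s\lambda)}\big)\operatorname{tr}X$.

*Proof.* For (a), write the matrix as $A^TA$ with $z$-sparse rows and apply Theorem 6 with $s=\lfloor k/z\rfloor$. For (b), apply Theorem 10 to the standard basis and $Y=I-(\beta/16)\operatorname{sign}(X)$, where the sign is applied to the eigenvalues. Then $0\le\operatorname{tr}(XY)=\operatorname{tr}X-(\beta/16)\|X\|_*$. ∎

## 6 Conclusion and Future Work

For accurate covariance summaries, the optimal product of size and row sparsity is $\Theta(d^2)$ over the whole range from coresets to sketches. These results are theoretical. The constants and the polynomial in the running time are large, and we have run no experiments and make no claim about floating-point stability.

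Open problems include: (a) closing the gap in Theorem 11, a factor of at most $\lambda'/\lambda$, for $s=d^{o(1)}$ and intermediate $\varepsilon$; (b) finding the leading constant of $r(d,2,0)$; and (c) a construction that is fast enough for the solvers tested in [1].

## Appendix A. Tilting and Halving

### Proof of Lemma 7

We construct a random $s$-atom whose mean, after adding $1$-atoms, is close to $I+\beta Z$. Put
$$\gamma=\frac{\sqrt J}2,\qquad \alpha=\frac1{10}\sqrt{\frac md},\qquad \psi(u,v)=\sqrt d\,\langle u,Zv\rangle.$$
Then $\beta=\alpha\gamma$. Since $t\ge16^J$, we have $\alpha\le4^{-J}/14$. By symmetry of $\mu$ and (1),
$$\mathbb E_v\psi(u,v)=0,\qquad \mathbb E_v\psi(u,v)\psi(u',v)=\langle Zu,Zu'\rangle.\tag{3}$$
In particular, $\psi$ has mean square at most $1$ in either argument.

**Choosing scales.** For $j\in\{J+1,\dots,2J\}$, let $k_j=4^j\le m$ and $\eta_j=\gamma2^{-j}$, so that $k_j\eta_j^2=\gamma^2$. Define
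$$\delta_j(u)=\mathbb E_v|1+\eta_j\psi(u,v)|-1=\mathbb E_v\big(\eta_j|\psi(u,v)|-1\big)_+,$$
where the second equality uses the symmetry of $\mu$. For every $x\ge0$, summing a geometric series gives
$$\sum_j\frac{(\eta_jx-1)_+}{\eta_j^2}\le\sum_{j:\,1/\eta_j<x}\frac x{\eta_j}\le2x^2.$$
Hence $\sum_jk_j\delta_j(u)\le2\gamma^2=J/2$.

Call $j$ *good for $u$* if $k_j\delta_j(u)\le1$. At least half of the $J$ scales are good for each $u$. Let $c_j(u)$ be $J$ divided by the number of good scales if $j$ is good for $u$, and $0$ otherwise. Then $0\le c_j\le2$, $c_j(-u)=c_j(u)$, and the average of $c_j(u)$ over $j$ is $1$.

**The random atom.** Choose $j$ uniformly, and write $k,\eta,c,\delta$ for $k_j,\eta_j,c_j,\delta_j$. Draw $v_1,\dots,v_k$ independently from $\mu$, and put
$$x_0=\sqrt{\frac dk}\sum_{l=1}^kv_l,\qquad \Pi(u)=\prod_{l=1}^k\big(1+\eta\psi(u,v_l)\big),\qquad P(u)=c(u)\Pi(u),$$
$$\Lambda=\mathbb E_u|P(u)|,\qquad z=d\,\mathbb E_u[P(u)u].$$
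Next draw $w_1,\dots,w_m$ independently with density $|P|/\Lambda$ with respect to $\mu$, and put
$$y=\frac{d\Lambda}m\sum_{i=1}^m\operatorname{sign}(P(w_i))\,w_i,\qquad x=x_0+\alpha y.$$
If $\Lambda=0$, take $y=0$. Since $k+m\le s$, the matrix $xx^T$ is an $s$-atom, and $\mathbb E\,x_0x_0^T=I$. Conditionally on $j$ and the $v_l$, the vector $y$ has mean $z$ and second moment
$$\Big(1-\frac1m\Big)zz^T+\frac{d^2}m\,\mathbb E_u\big[\Lambda|P(u)|\,uu^T\big].\tag{4}$$

**The cross term.** Given $j$, independence gives
$$\mathbb E[\Pi(u)v_l^T]=\eta\,\mathbb E_v[\psi(u,v)v^T]=\eta\,u^TZ/\sqrt d.$$
So $\mathbb E[\Pi(u)x_0^T]=\gamma u^TZ$. Averaging over $j$ removes $c_j$, and we obtain
$$\mathbb E\,zx_0^T=\gamma Z.\tag{5}$$

**The first term of (4).** Fix $j$ and a unit vector $\xi$. Let $\varphi(u)=d\,c(u)\langle u,\xi\rangle$. This function is odd, so it has mean zero, and $\mathbb E_u\varphi^2\le4d$. Thus $\langle z,\xi\rangle=\mathbb E_u[\varphi(u)(\Pi(u)-1)]$. By (3),
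$$\mathbb E\langle z,\xi\rangle^2=\mathbb E_{u,u'}\varphi(u)\varphi(u')\big[(1+\eta^2\langle Zu,Zu'\rangle)^k-1\big]=\sum_{i=1}^k\binom ki\eta^{2i}\big\|Z^{\otimes i}\,\mathbb E_u\varphi(u)u^{\otimes i}\big\|^2.$$
View a unit tensor $\Xi$ of order $i$ as a $d\times d^{i-1}$ matrix. Then $\mathbb E_u\langle\Xi,u^{\otimes i}\rangle^2\le\mathbb E_u\|\Xi^Tu\|^2=1/d$. By Cauchy–Schwarz, each squared norm in the sum is therefore at most $4$. Hence
$$\|\mathbb E\,zz^T\|\le4(1+\eta^2)^k\le4e^{\gamma^2}.\tag{6}$$
The final bound holds for each $j$, so it also holds after averaging over $j$.

**The second term of (4).** Let $\omega(u)=\mathbb E[\Lambda|P(u)|]$. We claim that
$$\omega(u)\le100\quad\text{for every }u\text{ in the support of }\mu.\tag{7}$$
Fix $j$ and $u$. For $u'$ and $v$, write
$$a=\eta\psi(u,v),\quad a'=\eta\psi(u',v),\quad f=|1+a|-1,\quad f'=|1+a'|-1,\quad \sigma(u')=\mathbb E_v[ff'].$$
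Since $|f|\le|a|$ and $|f'|\le|a'|$, we have $|\sigma|\le\eta^2$. If $j$ is good for both $u$ and $u'$, then
$$\mathbb E|\Pi(u)\Pi(u')|=\big(1+\delta(u)+\delta(u')+\sigma(u')\big)^k\le e^2e^{k|\sigma(u')|}\le e^2\Big(1+e^{\gamma^2}\frac{|\sigma(u')|}{\eta^2}\Big).\tag{8}$$
The last step uses convexity of the exponential on $[0,\gamma^2]$.

To bound the mean of $|\sigma|$, write $f'=a'+2(-1-a')_+$. The second summand lies in $[0,a'^2/2]$, so it contributes at most $\frac12\mathbb E_v\big[|a|\,\mathbb E_{u'}a'^2\big]\le\eta^3/2$. For the first summand,
$$\mathbb E_v[fa']=\eta\sqrt d\,\langle u',Z\,\mathbb E_v[fv]\rangle.$$
By (1) and Cauchy–Schwarz, $\|\mathbb E_v[fv]\|\le\eta/\sqrt d$. Applying (1) again gives $\mathbb E_{u'}|\mathbb E_v[fa']|\le\eta^2/\sqrt d$. Therefore
$$e^{\gamma^2}\frac{\mathbb E_{u'}|\sigma(u')|}{\eta^2}\le e^{J/4}\Big(\frac1{\sqrt d}+\frac\eta2\Big)\le2,$$
because $\sqrt d\ge4^J$ and $\eta\le\sqrt J\,2^{-J-2}$. The product $c(u)c(u')$ is at most $4$, and it vanishes unless $j$ is good for both points. Averaging (8) over $u'$ and $j$ gives $\omega(u)\le12e^2<100$. This proves (7).

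**Completing the mean.** By (7), the matrix
$$X_0=\frac12\,\mathbb E\,xx^T+\frac{\alpha^2d^2}{2m}\,\mathbb E_u\big[(100-\omega(u))uu^T\big]\tag{9}$$
is a finite $s$-sum. Using (4), (5) and $100\alpha^2d/m=1$,
$$X_0=I+\beta Z+\frac{\alpha^2}2\Big(1-\frac1m\Big)\mathbb E\,zz^T.$$
By (6) and $\gamma\ge1/2$, the last term has norm at most
$$2\alpha^2e^{\gamma^2}\le4\alpha e^{J/4}\beta\le\tfrac4{14}\big(e^{1/4}/4\big)^J\beta\le\beta/8.$$

Any $s$-sum within $\beta/4$ of $I+\beta Z$ has norm at most $2$. Applying Theorem 3 to its atoms with error $\beta/8$ therefore gives the required $X$.

**Running time.** It remains to replace (9) by a sum of polynomial length. Let $\iota$ be the indicator of $\Lambda\le10^4d^2$. In (9), replace $y$ by $\iota y$ and $\omega(u)$ by $\mathbb E[\iota\Lambda|P(u)|]$. The same calculation applies with $\iota z$ in place of $z$, and (6) and (7) still hold.

We have $\|x_0\|\le d$, $\|z\|\le d\Lambda$, and $\mathbb E\Lambda^2=\mathbb E_u\omega(u)\le100$. So the term $\beta Z$ changes by at most
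$$\alpha d^2\,\mathbb E[(1-\iota)\Lambda]\le\alpha/100\le\beta/50.$$
The truncated matrix is thus within $\beta/6$ of $I+\beta Z$.

Now the entries of $xx^T$ and the at most $2d^2$ numbers $\mu(u)\iota\Lambda|P(u)|\le\iota\Lambda^2$ are bounded by $\mathrm{poly}(d)$, and so is $1/\beta$. Replace their expectations by empirical means, and round negative weights up to zero. By Hoeffding's inequality, $\mathrm{poly}(d)$ samples add an error of at most $\beta/12$ with probability at least $1/2$. We check the distance to $I+\beta Z$ and repeat if it exceeds $\beta/4$. ∎

### Proof of Lemma 8

We use induction on $h$. For $h=1$, write $Y=\rho(I+\beta Z)$ and return $\rho X$, with $X$ from Lemma 7.

For $h>1$, write $Y-\frac\rho2I=\frac\rho2(I+\beta Z)$. Then $\|Z\|\le1$. With $X$ from Lemma 7,
$$\Big\|\Big(Y-\frac\rho2X\Big)-\frac\rho2I\Big\|=\frac\rho2\|I+\beta Z-X\|\le\frac\rho2\cdot\frac\beta2.$$
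Apply the induction hypothesis to $Y-\frac\rho2X$ with parameters $\rho/2$ and $h-1$. Then add $\frac\rho2X$ to the result. ∎

## Appendix B. Absorbing

### Proof of Lemma 9

**Step 1: constructing $H$.** Form $q=\lceil d^2/s^5\rceil$ groups. Each consists of $s^4$ *anchors* and $s^2$ *partners*, all drawn independently from $\mu$. An *edge* $l$ is a pair $(f_l,g_l)$ of an anchor and a partner from the same group. There are at most $4d^2/s\le d^2$ draws. There are $qs^6=Ld^2$ edges, where $s\le L\le2s$.

The $d^2\times d^2$ matrix $\Gamma=\sum_l(f_l\otimes g_l)(f_l\otimes g_l)^T$ has mean $LI$, and
$$\mathbb E\|\Gamma-LI\|_F^2=\sum_{l,l'}\Big(\mathbb E\langle f_l,f_{l'}\rangle^2\langle g_l,g_{l'}\rangle^2-\frac1{d^2}\Big).$$
A summand is at most $1$ if $l=l'$, at most $1/d$ if the edges share exactly one draw, and zero otherwise. Since $s^4\le d$, the sum is at most $Ld^2(1+(s^4+s^2)/d)\le3Ld^2$. With probability at least $1/2$, we thus have $\|\Gamma-LI\|_F^2\le6Ld^2$. In that case at most $24d^2/s$ eigenvalues of $\Gamma$ are below $L/2$.

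Discard all draws of index $i$, together with their edges, if there are more than $s^2d^2p_i$ such draws. Condition on the index of a given draw and apply Markov's inequality. The probability that this draw is discarded is at most
$$\sum_ip_i\,\frac{1+d^2p_i}{s^2d^2p_i}=\frac{N+d^2}{s^2d^2}\le\frac2{s^2}.$$
The expected number of lost edges is at most $8d^2/s$. So with probability at least $3/4$, at most $32d^2/s$ edges are lost. Repeat the sampling until both events hold.

From now on, only surviving draws and edges are used. Define the linear map $Bz=\sum_lz_lf_lg_l^T$. Then $BB^*$ differs from $\Gamma$ by a matrix of rank at most $32d^2/s$. Let $V\subseteq\mathbb R^{d\times d}$ be spanned by the eigenvectors of $BB^*$ with eigenvalue at least $1$. Its codimension is at most $56d^2/s$.

Put $\kappa=1/(2s^2d)$, let $P_V$ be the orthogonal projection onto $V$, and define
$$H=\kappa\sum_{\text{draws }w}ww^T,\qquad \Phi(z)=\kappa\big(Bz+(Bz)^T\big),\qquad \zeta(X)=\frac1{2\kappa}B^*(BB^*)^+P_VX.$$
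The coefficient of $u_iu_i^T$ in $H$ is at most $dp_i/2$, which proves (a). The linear map $\zeta$ satisfies
$$\|\zeta(X)\|\le s^2d\,\|X\|_F\ \text{ for all }X,\qquad \Phi(\zeta(X))=X\ \text{ for symmetric }X\in V.\tag{10}$$

**Step 2: moving most of $R$ to the edges.** We show that $R=R'+\Phi(z)$, where $R'$ is a $2$-sum of length $O(d^2/s)$ and $\|z\|_\infty\le s^{-6}$.

By Theorem 2, we may assume that $R$ has $M\le d^2$ atoms. Suppose that $M>2^{14}d^2/s$. Let $X_1,\dots,X_k$ be the $k=\lceil M/2\rceil$ atoms of smallest trace. Each satisfies
$$\|X_a\|_F=\operatorname{tr}X_a\le2\operatorname{tr}R/M\le4ds^{-10}/M.$$
For $\chi\in\mathbb R^k$, write $X(\chi)=\sum_a\chi_aX_a$. We apply Theorem 4 with two kinds of constraints.

- We require $X(\chi)\in V$ and $\operatorname{tr}X(\chi)=0$. These are at most $57d^2/s\le M/256$ linear equations, each with $\nu=0$.
- For each edge $l$, let $v_l=(\zeta(X_a)_l)_{a\le k}$. If $v_l\ne0$, take $\nu_l=s^{-7}/(11\|v_l\|)$.

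By (10), $\sum_l\|v_l\|^2=\sum_a\|\zeta(X_a)\|^2\le16d^4s^{-16}/M$. Using $e^{-x}\le1/x$,
$$\sum_le^{-\nu_l^2/16}\le16\cdot11^2s^{14}\sum_l\|v_l\|^2\le\frac{2^{15}d^4}{s^2M}\le\frac M{256}.$$
The two kinds contribute at most $M/128\le k/64$ in total, so Theorem 4 applies. Negating $\chi$ if necessary, at least $k/4\ge M/8$ of its coordinates equal $-1$.

Thus $R+X(\chi)$ is a $2$-sum of length at most $7M/8$, with the same trace as $R$. By (10),
$$R=\big(R+X(\chi)\big)+\Phi\big(-\zeta(X(\chi))\big),\qquad\|\zeta(X(\chi))\|_\infty\le s^{-7}.$$
Repeat with $R+X(\chi)$ in place of $R$. After at most $\lceil8\ln s\rceil\le s$ repetitions, the length is at most $2^{14}d^2/s$. Summing the arguments of $\Phi$ gives $z$.

**Step 3: writing $H+\Phi(z)$ with few atoms.** Within each group, $\sum_l|z_l|\le1$. Apply Theorem 2, with coefficients $|z_l|$, to the vectors
$$\big(\operatorname{sign}(z_l)(f_lg_l^T+g_lf_l^T),\ e_{\mathrm{group}(l)}\big).$$
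They lie in a space of dimension $D+q$. We may therefore assume that $z$ has at most $D+q$ nonzeros, without changing $\Phi(z)$ or the sum of $|z_l|$ in any group.

Split the nonzero edges at each anchor into as few *chunks* of at most $s-1$ edges as possible. There are at most $qs^4+(D+q)/(s-1)=O(d^2/s)$ chunks.

Fix a group, and let $G$ be the matrix whose rows are its partners. For a chunk at an anchor $f$, let $\xi$ be the vector of its values $z_l$, indexed by the partners and padded with zeros. Let $\ell=\|\xi\|_1$ and $x=\sqrt\ell\,f+G^T\xi/\sqrt\ell$. Then $xx^T$ is an $s$-atom, and
$$xx^T=\ell ff^T+\sum_{l\in\text{chunk}}z_l(f_lg_l^T+g_lf_l^T)+G^T\frac{\xi\xi^T}\ell G.$$
Subtract these atoms from the group's contribution to $(H+\Phi(z))/\kappa$. What remains is
$$\sum_{\text{anchors }f}\Big(1-\sum_{\text{chunks at }f}\ell\Big)ff^T+G^T\Big(I-\sum_{\text{chunks}}\frac{\xi\xi^T}\ell\Big)G.$$

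The numbers $\ell$ sum to at most $1$ over the group. So the first term is a $1$-sum of length $s^4$. The entries of $\sum\xi\xi^T/\ell$ have total absolute value at most $\sum\ell\le1$. The inner matrix of the second term is therefore diagonally dominant, with nonnegative diagonal and order at most $s^2$. Such a matrix is a nonnegative combination of at most $s^4$ matrices $e_ae_a^T$ and $(e_a\pm e_b)(e_a\pm e_b)^T$. So the second term is a $2$-sum of length $s^4$.

Over all groups, these remainders add at most $2qs^4=O(d^2/s)$ atoms. Hence $H+R=R'+(H+\Phi(z))$ is an $s$-sum of length $O(d^2/s)$, which proves (b). ∎

### Proof of Theorem 10

**Case $s^4>d$.** Here $t<s^3$, so $\ln t=O(J)$. Theorem 3 gives a matrix $F$ of $O(d)$ rows, each a scaled frame vector, with $I\preceq F^TF\preceq2I$. Partition its rows into $b=O(t)$ blocks of size at most $m$. Note that $b\ge2$.

Put $\theta=\beta/8$. Then $\|Y-\theta F^TF-I\|\le\beta/2$. Apply Lemma 8 with $\rho=1$ and $h=\lceil\log_2(8b)\rceil=O(J)$. By (2),
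$$Y=Y'+\theta F^TF+\Delta,\qquad\|\Delta\|\le\theta/b,$$
where $Y'$ is an $s$-sum of length $O(d^2/s)$.

Let $Q=F(F^TF)^{-1}\Delta(F^TF)^{-1}F^T$. Then $\|Q\|\le\theta/b$ and $\theta F^TF+\Delta=F^T(\theta I+Q)F$. The matrix $\theta I+Q$ is the sum, over pairs of blocks $i<j$, of the matrices
$$\begin{pmatrix}(\theta I+Q_{ii})/(b-1)&Q_{ij}\\ Q_{ji}&(\theta I+Q_{jj})/(b-1)\end{pmatrix}$$
padded with zeros. Their diagonal blocks are $\succeq(\theta/b)I$, and their off-diagonal blocks have norm at most $\theta/b$. So each is positive semidefinite. Each has order at most $s$, and therefore contributes at most $s$ atoms. The total is $O(b^2s)=O(d^2/s)$.

**Case $s^4\le d$.** Here $\ln s=O(J)$. Take $H$ from Lemma 9. By part (a) and Theorem 3, there is a $1$-sum $H'$ of length $O(d/\beta^2)$ with $\|H+H'-I/2\|\le\beta/16$.

Put $\theta=s^{-10}$ and $\rho=1/2-\theta\ge1/4$. Then
$$\|(Y-H-H'-\theta I)-\rho I\|\le\beta/8\le\rho\beta/2.$$
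Apply Lemma 8 with $h=\lceil11\log_2s\rceil=O(J)$. Since $\beta\le s/\sqrt d$, we get
$$Y=Y'+H'+H+(\theta I+\Delta),\qquad\|\Delta\|\le\theta/\sqrt d,$$
where $Y'$ is an $s$-sum of length $O(d^2/s)$.

The matrix $R=\theta I+\Delta$ has trace at most $2\theta d$. By Lemma 9(b), it suffices to show that $R$ is a $2$-sum. Let $\sigma=\operatorname{sign}\langle u,\Delta v\rangle$ and $\pi(u)=\mathbb E_v|\langle u,\Delta v\rangle|$. Expanding the products gives
$$R=\frac{d^2}2\,\mathbb E_{u,v}\big[|\langle u,\Delta v\rangle|(u+\sigma v)(u+\sigma v)^T\big]+\mathbb E_u\big[(\theta d-d^2\pi(u))uu^T\big].$$
By (1), $\pi(u)\le\|\Delta\|/\sqrt d\le\theta/d$. So all weights are nonnegative, and $R$ is a $2$-sum of polynomial length. ∎

## Appendix C. Accurate Sketches

### Proof of Theorem 6

**Reductions.** We may assume that $A$ has rank $d$. Otherwise, append rows that span the orthogonal complement of its row space, compute a sketch, and project the sketch onto the row space of $A$. The appended rows become zero, and the original rows are unchanged. This reduction also works for $\varepsilon>0$.

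If $s<32$ or $d<512$, Theorem 2 gives the claim. If $d\ge512$ and $s>d/16$, the construction for $\lfloor d/16\rfloor$ gives $O(d)$ rows and columns, which suffices. So assume that $s$ is in the main range.

**Upper bound.** Consider Algorithm 1. The matrix $A_1$ has at most $\min\{D,O(d/\beta^2)\}$ rows, and $A_1\Sigma^{-1/2}$ has orthonormal columns. Hence Line 3 defines a frame. The eigenvalues of $Y$ lie between $(1+\beta/32)^{-1}$ and $(1-\beta/32)^{-1}$. So $\|Y-I\|\le\beta/16$, and Theorem 10 applies.

Every output row combines at most $s$ rows of $A_1$, and
$$S^TS=\Sigma^{1/2}Y\Sigma^{1/2}=A^TA.$$
Only the rows of $A_1$ are used, and by (2) there are $O(d^2/(s\lambda))$ of them. Every line after the first takes $\mathrm{poly}(d)$ expected time.

**Lower bound.** Let $a_1,\dots,a_D$ be the vectors $e_i$ and $e_i+e_j$ for $i<j$. Their outer products form a basis of the symmetric matrices. For positive weights $w$, let $A_w$ have rows $\sqrt{w_i}\,a_i^T$. The matrices $A_w^TA_w$ fill an open subset of $\mathbb R^D$.

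The span of any $s$ rows of $A_w$ does not depend on $w$. So the matrices $S^TS$, over all $w$ and all choices of $r$ rows that each combine $s$ input rows, lie in finitely many polynomial images of $\mathbb R^{rs}$. If $rs<D$, these images have measure zero and cannot cover the open set. ∎

## Appendix D. Approximate Sketches

### Proof of Theorem 11

**Upper bound.** Theorem 6 gives the second term of $\Psi(\lambda)$. If $s>d/16$, then $\Psi(\lambda)=\Theta(d)$, and nothing more is needed. If $s<32$, then $\Psi(\lambda)=\Omega(\min\{d/\varepsilon^2,d^2\})$, and Theorems 2 and 3 suffice.

In the main range, $\beta^2=\Theta(s\lambda/d)$. It therefore suffices to use $O(d\beta^{-2}\ln(1+\beta^2/\varepsilon^2))$ rows. For $\varepsilon\ge\beta$, Theorem 3 does this. For $\varepsilon<\beta$, form a frame as in Algorithm 1 with $A_1=A_0$, so that $Y=I$. Then apply Lemma 8 with $\rho=1$ and $h=\lceil\log_2(\beta/\varepsilon)\rceil$.

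**Lower bound: reductions.** Let $r=r(d,s,\varepsilon)$ and $\tau=t/\lambda'$, so that
$$\Psi(\lambda')=d\min\big\{\tau\ln\big(1+1/(\tau\varepsilon^2)\big),\ t\big\}.$$
The input $A=I$ shows that $r\ge d$. We may thus assume that $t\ge t_0$ for a large absolute constant $t_0$, and also that $r\le dt$.

At $\varepsilon=1/t$, the first term of the minimum is at least $\tau\ln(1+t)\ge t/2$. Since $r$ is nonincreasing in $\varepsilon$, we may also assume that $\varepsilon\ge1/t$.

Let $n=5r$, and let $A\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. We round a sketch of $A$ to a member of a fixed finite set, and then bound the probability that any member works.

**Rounding.** The singular values of a standard Gaussian $a\times b$ matrix with $a\le b$ lie in $\sqrt b\pm(\sqrt a+x)$, except with probability $2e^{-x^2/2}$ [18]. Also,
$$\binom ns\le(5et^2)^s\le e^{d/64}$$
when $t_0$ is large. So with probability at least $1/2$, both of the following hold: $\|A\|\le3\sqrt n$, and every $s\times d$ submatrix of $A$ has its singular values in $[\sqrt d/2,2\sqrt d]$.

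On this event, let $S=WA$ be an $(s,\varepsilon)$-sketch with $r$ rows. Then $\|S\|_F\le4\sqrt{nd}$. The lower bound on singular values, applied to each row of $W$, gives $\|W\|_F\le8\sqrt n$.

For each choice of $s$ positions in each of the $r$ rows, fix an $\varepsilon\sqrt n$-net of the Frobenius ball of radius $8\sqrt n$ supported on those positions. The union $\mathcal N$ of these nets does not depend on $A$, and
$$|\mathcal N|\le\binom ns^r(17/\varepsilon)^{rs}\le(85et^3)^{rs}.$$
Let $W'$ be a net point within $\varepsilon\sqrt n$ of $W$ on the same positions, and put $S'=W'A$. Then $\|S-S'\|_F\le2\varepsilon\sqrt{nd}$, so
$$\|S'^TS'-S^TS\|_*\le(\|S\|_F+\|S'\|_F)\|S-S'\|_F\le18\varepsilon nd.$$
Also $\|S^TS-A^TA\|_*\le9\varepsilon nd$. Hence, with probability at least $1/2$, some $W'\in\mathcal N$ satisfies
$$\|A^TW'^TW'A-A^TA\|_*\le27\varepsilon nd.\tag{11}$$

**A fixed net point.** Fix $W'$. Let $Q$ have $4r$ orthonormal columns in $\ker W'$. Then $G=Q^TA$ is standard Gaussian and independent of $A'=(I-QQ^T)A$. Moreover, $W'A=W'A'$ and $A^TA=G^TG+A'^TA'$.

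Let $k=\lfloor d/2\rfloor$, and let $U$ and $V$ consist of the first $k$ and the next $k$ columns of $G$. Condition on $A'$. Then (11) forces the block $U^TV$ of $G^TG$ into a fixed nuclear-norm ball of radius $27\varepsilon nd$.

Given $U$, the matrix $U^TV$ is Gaussian, with density at most $(2\pi)^{-k^2/2}\det(U^TU)^{-k/2}$. The determinant is a product of $k$ independent variables $\chi^2_\nu$ with $\nu>4r-k$. Each satisfies
$$\mathbb E(\chi^2_\nu)^{-k/2}\le\big(\mathbb E(\chi^2_\nu)^{-k}\big)^{1/2}=\prod_{i=1}^k(\nu-2i)^{-1/2}\le(2r)^{-k/2}.$$
So the density of $U^TV$ is at most $(4\pi r)^{-k^2/2}$.

Urysohn's inequality states that a convex body has at most the volume of the Euclidean ball with the same mean width. For the unit nuclear-norm ball in $\mathbb R^{k\times k}$, that Euclidean ball has radius $\mathbb E\|G_0\|/\mathbb E\|G_0\|_F=O(k^{-1/2})$, where $G_0$ is a standard Gaussian $k\times k$ matrix. The unit nuclear-norm ball therefore has volume at most $(O(k^{-3/2}))^{k^2}$.

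Multiplying density by volume and using $n=5r$, we find that (11) has probability at most $(C_1\varepsilon^2r/d)^{k^2/2}$, for an absolute constant $C_1$.

**Union bound.** We conclude that
$$\frac12\le(85et^3)^{rs}\,(C_1\varepsilon^2r/d)^{k^2/2}.$$
Put $w=r/(d\tau)=rs\lambda'/d^2$. Taking logarithms and dividing by $k^2/2$ gives
$$\ln\frac1{C_1\varepsilon^2\tau w}\le C_2w$$
for an absolute constant $C_2$. Therefore
$$1+\frac1{\tau\varepsilon^2}\le1+C_1we^{C_2w}\le e^{(C_1+C_2)w}.$$
That is, $r\ge d\tau\ln\big(1+1/(\tau\varepsilon^2)\big)/(C_1+C_2)$, as required. ∎
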